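# Label switching without the factorial: polynomial-time black-box sampling for nearly separable log-concave seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density that is invariant under the permutations of $k$ components is an average of $k!$ copies of a *seed*. When the seed is badly conditioned, a black-box sampler has to learn its shape without knowing which copy it is visiting. The AMOR algorithm does this by examining all $k!$ labelings at each iteration, and its guarantees are asymptotic. We show that the factorial can be avoided for seeds that are log-concave up to a bounded factor, and whose potential is within a multiplicative factor $\kappa$ of a sum over clusters of at most $w$ components. The clusters, their locations and their shapes are unknown, and the copies may overlap arbitrarily. We prove that an ensemble sampler with random relabeling reaches total variation error $\varepsilon$ in a number of density evaluations bounded by $k^{2w+1}$ times a polynomial in the dimension, $\kappa$, $\log(1/\varepsilon)$ and the logarithm of the initial density ratio. We deduce a central limit theorem with a variance bound. Given a permutation-invariant point near which the potential is polynomially bounded, we also obtain a polynomial-time approximation scheme for the evidence when $w$ is fixed. In contrast, on a planar target of this class, unpenalized AMOR has a stable equilibrium whose relaxation time grows as a power of the condition number.

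*Keywords:* adaptive Markov chain Monte Carlo; ensemble sampler; evidence; label switching; mixing time

## 1. Introduction

Posterior distributions of mixture and additive models are usually unchanged when their $k$ components are permuted. Markov chain Monte Carlo (MCMC) algorithms then face *label switching* [25]. It is convenient to write such a target as

$$\pi(x)=\frac1{|\mathcal P|}\sum_{P\in\mathcal P}f(Px),\qquad x\in\mathbb R^d, \tag{1.1}$$

where $\mathcal P$ is a group of permutation matrices. The seed $f$ is the density that one would sample if the labels were known.

We work in the black-box setting of Bardenet, Cappé, Fort and Kégl [4]. The group is known, $\pi$ can be evaluated up to a constant, and $f$ is not available. Without symmetry, a log-concave target can be sampled in polynomial time, with only a polylogarithmic price for bad conditioning [21]. One estimates the covariance and uses it in the proposal, as adaptive Metropolis (AM) also does [13]. Under (1.1), however, the covariance of $\pi$ says little about the shape of any copy of $f$.

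AMOR [4] addresses this difficulty by relabeling each proposal to fit a running Gaussian approximation. For compactly supported targets, and under a condition on its equilibria, a stabilized version is shown there to be consistent. Three questions are left open in [4]: how fast the sampler converges, whether the sweep over $\mathcal P$ at each iteration can be avoided when there are many components, and how to treat an unknown number of components.

The later results that we know of do not remove the factorial. Folded transport MCMC [14] sums its proposal density over the group. Bounds for mixtures of log-concave densities [10, 18] are polynomial in the number of terms, here $k!$, and in the conditioning. They also require either translates of a single shape or samples from the target. Polynomial mixing bounds that exploit a symmetry are known for particular models, such as a two-component power posterior [24] and several spin systems [3]. Evidence estimators for mixtures prune the sum over permutations [19, 23], which helps when the copies overlap little.

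Our purpose is to obtain a cost that is at once *polynomial in $k$* and *polylogarithmic in the conditioning of the components*. We assume that $f$ is log-concave up to a bounded factor. We also assume that the components fall into unknown clusters of size at most $w$, and that the potential is separable across clusters up to a multiplicative factor $\kappa$. Dependence inside a cluster is unrestricted. Our main result, Theorem 3.3, is that with $4d+2$ walkers,

$$k^{2w+1}\operatorname{poly}\big(d,\kappa,\log(M/\varepsilon)\big)$$

evaluations of $\pi$ suffice, where $M$ bounds the initial density ratio. Each evaluation is accompanied by $O(d)$ other operations. Since only $\log M$ appears, the sampler can start from a ball that is exponentially smaller than the target. No separation between the copies is needed.

The sampler is built from known moves. It uses the stretch move of Goodman and Weare [11], whose dimensional scaling is studied in [6]. The move is applied to a random subset of coordinates, as in [7], after a random permutation, as in [9]. Componentwise stretch moves are also used in the software of [16]. Our contribution is the analysis. It rests on two facts. To move one cluster, it is enough to guess the labels of that cluster. Also, an ensemble that underestimates the shape of some cluster cannot remain trapped in such a state.

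Section 2 describes the sampler and compares it with AM and AMOR on an example. Section 3 states the convergence results, and Section 4 discusses their limits. All proofs are in the Appendix. The letter $C$ denotes a universal constant that may change from line to line.

## 2. The randomly relabeled stretch sampler

### 2.1. The algorithm

For $B\subset\{1,\dots,d\}$, let $E_B$ be the orthogonal projection onto the coordinates in $B$. Define the set $PB$ by $E_{PB}=PE_BP^T$. Let $\omega$ be a distribution on nonempty sets of coordinates such that $\omega(PB)=\omega(B)$ for all $P\in\mathcal P$. Let $\zeta(z)=(2z)^{-1/2}$, a probability density on $[1/2,2]$.

In the *standard case*, $d=kp$ and $\mathcal P$ consists of all permutations of $k$ components in $\mathbb R^p$. We then draw $B$ by choosing a size uniformly in $\{1,\dots,k\}$ and taking the coordinates of a uniform set of components of that size.

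The state of the algorithm is an ensemble $X=(X^1,\dots,X^N)$ of $N$ *walkers* in $\mathbb R^d$.

**Algorithm 1.**

1. Repeat $T$ times. With probability $1/2$ do nothing, and otherwise:
   - (a) Draw independently a uniform ordered pair $i\ne j$, a uniform $P\in\mathcal P$, a set $B\sim\omega$ and a number $z\sim\zeta$.
   - (b) Set $\tilde X=X^i+(1-z)E_B(PX^j-X^i)$.
   - (c) Replace $X^i$ by $\tilde X$ with probability $1\wedge z^{|B|-1}\pi(\tilde X)/\pi(X^i)$.
2. Apply an independent uniform element of $\mathcal P$ to each walker, and return the ensemble.

By convention, a move from a point where $\pi$ vanishes is accepted. The algorithm estimates no covariance matrix and minimizes no relabeling criterion. It adapts only through the positions of the other walkers.

### 2.2. An illustrative example

As in [4], take $d=2$, let $\mathcal P$ be generated by the swap of the coordinates, and let the seed be Gaussian. We choose $f=\mathcal N(0,\operatorname{diag}(1,s^2))$ with $0<s\le1$, so that $\pi$ is a thin cross.

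We recall the objects attached to AMOR. For $\theta=(\mu,\Sigma)$, put $L_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu)$ and

$$V_\theta=\{x:L_\theta(x)\le L_\theta(Px)\ \text{for all }P\in\mathcal P\},\qquad \pi_\theta=|\mathcal P|\,\pi\mathbf 1_{V_\theta}.$$

The AMOR kernel is the Metropolis–Hastings kernel on $V_\theta$ with target $\pi_\theta$ and proposal density $\sum_P\mathcal N(Py\mid x,c\Sigma)$, where $c>0$ is a fixed scale. Without penalty, the mean field of the adaptation is

$$h(\theta)=\big(\mu_{\pi_\theta}-\mu,\ \Sigma_{\pi_\theta}-\Sigma+(\mu_{\pi_\theta}-\mu)(\mu_{\pi_\theta}-\mu)^T\big),$$

where $\mu_{\pi_\theta}$ and $\Sigma_{\pi_\theta}$ are the mean and covariance of $\pi_\theta$.

**Proposition 2.1.** *Let $\theta^\star$ consist of the mean and covariance of $\pi$ conditioned on $\{x_1\ge x_2\}$. For all $s\in(0,1]$:*

1. *$\|h(\theta)-(\theta^\star-\theta)\|\le C\|\theta-\theta^\star\|^2$ whenever $\|\theta-\theta^\star\|\le 1/C$.*
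2. *The AMOR kernel at $\theta^\star$ has spectral gap at most $Cs/c$. So does the random walk Metropolis kernel for $\pi$ with Gaussian increments of covariance $c\operatorname{Cov}(\pi)$, which is the kernel that AM aims for.*

Thus the ordering constraint is a stable equilibrium of AMOR's mean field, with a basin that does not shrink as $s\to0$. Its relaxation time is at least of order $1/s$. On the same target, Theorem 3.3 shows that Algorithm 1 needs $O(\log^4(2/(s\varepsilon)))$ iterations, using ten walkers started uniformly in the centered disc of radius $s$.

## 3. Convergence results

**Assumption 1.** The target has the form (1.1) for a probability density $f$. There are constants $a>0$ and $\gamma\ge1$, and a lower semicontinuous convex function $U:\mathbb R^d\to[0,\infty]$ with $\inf U=0$, such that

$$ae^{-U}\le f\le\gamma ae^{-U}.$$

No smoothness is required. The factor $\gamma$ admits every invariant target that is within a constant factor of a symmetrized log-concave density.

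**Assumption 2.** There are a partition $\mathcal B$ of $\{1,\dots,d\}$ into *clusters* and a constant $\kappa\ge1$ such that

$$U\big(x+E_B(y-x)\big)\le\kappa\big(U(x)+U(y)+d\big)\qquad\text{for all }x,y\in\mathbb R^d,\ B\in\mathcal B.$$

Assumption 2 holds whenever there are nonnegative functions $U_B$ with

$$\sum_{B\in\mathcal B}U_B(E_Bx)\le U(x)\le\kappa\Big(d+\sum_{B\in\mathcal B}U_B(E_Bx)\Big). \tag{3.1}$$

The factor $\kappa$ multiplies the potential, so $f$ can be exponentially far from a product. Here are three examples.

- Independent log-concave clusters give $\kappa=1$. This covers the posterior of $k$ objects with independent identical log-concave priors, each observed once through a log-concave likelihood, when the assignment of observations to objects is uniform and unknown.
- If $H\preceq\nabla^2U\preceq\kappa H$ for a positive definite matrix $H$ that is block diagonal along $\mathcal B$, then (3.1) holds with quadratic $U_B$. The blocks of $H$ are arbitrary.
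- The partition with one cluster gives $\kappa=1$ for every $U$.

The symmetry enters our bounds through one number. Let $\mathcal P_B=\{P\in\mathcal P:E_BP=E_B\}$ and set

$$\Lambda=\max_{B\in\mathcal B}\frac{|\mathcal P|}{\omega(B)\,|\mathcal P_B|},\qquad \Gamma=\Lambda\,\gamma^6\kappa^3d^9N^4 .$$

We take $\Lambda$ to be finite. For each cluster, step (a) selects that cluster and matches its labels correctly with probability at least $1/\Lambda$. In the standard case, a cluster of $m$ components contributes $k\binom km k!/(k-m)!$ to the maximum. Hence

$$\Lambda\le k^{2w+1}\quad\text{if every cluster is a union of at most }w\text{ components.} \tag{3.2}$$

The algorithm does not use $\mathcal B$, $\kappa$ or $\gamma$, so the results below hold for the most favorable choice of these.

Let $K$ be the transition kernel of one iteration of step 1. Write $\Pi=\pi^{\otimes N}$ and $F=f^{\otimes N}$. A function on $(\mathbb R^d)^N$ is *invariant* if it is unchanged by the action of $\mathcal P^N$. For a density $\Psi$ on $(\mathbb R^d)^N$, define

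$$\mathcal E_\Psi(G)=\frac14\,\mathbb E\int\big(G(\tilde x)-G(x)\big)^2\min\{\Psi(x),z^{|B|-1}\Psi(\tilde x)\}\,dx. \tag{3.3}$$

The expectation is over the variables of step (a), and $\tilde x$ is the ensemble proposed from $x$.

**Proposition 3.1.** *Suppose that (1.1) holds.*

1. *$K$ is reversible for $\Pi$, has nonnegative spectrum, and has Dirichlet form $\mathcal E_\Pi$.*
2. *$K$ commutes with the action of $\mathcal P^N$.*
3. *For every bounded invariant $G$, $\operatorname{Var}_\Pi G=\operatorname{Var}_FG$ and $\mathcal E_\Pi(G)\ge\mathcal E_F(G)$.*

The last item is a density decomposition in the sense of Madras and Randall [22]. It shows that overlaps between copies can only help. Our central estimate is a weak Poincaré inequality; see [1] for the use of such inequalities in MCMC. We write $\operatorname{osc}G=\sup G-\inf G$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold and let $N\ge4d+2$. For every $A\ge d$ and every bounded invariant $G$,*

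$$\operatorname{Var}_\Pi G\le C\,\Gamma A^3\,\mathcal E_\Pi(G)+\gamma N2^{d+1}e^{-A/2}(\operatorname{osc}G)^2 .$$

Neither term depends on the locations, scales or orientations of the clusters. The remainder decays exponentially in $A$, which is what allows a cold start.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold and let $N\ge4d+2$. Suppose that the initial ensemble has a density at most $M\Pi$. Let $\varepsilon\in(0,1)$ and*

$$T\ge C\,\Gamma\,\big(d+\log(\gamma NM/\varepsilon)\big)^4 .$$

*Then the law of the output of Algorithm 1 is within $\varepsilon$ of $\pi^{\otimes N}$ in total variation.*

For example, suppose that $\pi$ gives mass at least $1/2$ to some ball of radius $R$. Start the walkers independently and uniformly in a ball of radius $r$ on which $\pi\ge e^{-\beta}\|\pi\|_\infty$. Comparing volumes shows that one can take

$$M=\big(2e^\beta(R/r)^d\big)^N . \tag{3.4}$$

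In the setting of (3.2), with $N=4d+2$, the cost is then

$$k^{2w+1}\operatorname{poly}\big(d,\gamma,\kappa,\beta,\log(R/r),\log(1/\varepsilon)\big).$$

We turn to ergodic averages. Let $X_t$ be the ensemble after $t$ iterations.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, let $\varphi:\mathbb R^d\to\mathbb R$ be bounded and $\mathcal P$-invariant. As $T\to\infty$,*

$$\sqrt T\Big(\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\varphi(X_t^i)-\pi(\varphi)\Big)\Rightarrow\mathcal N(0,\sigma^2),$$

*where $\sigma^2\le C\,\Gamma\,(d+\log(\gamma N))^3(\operatorname{osc}\varphi)^2$.*

This includes marginal inference under any fixed relabeling rule, since a function of the relabeled point is an invariant function of the original point.

Our last result concerns the evidence. Suppose that the black box returns $\tilde\pi=Z\pi$, with $Z$ unknown.

**Theorem 3.5.** *Let Assumptions 1 and 2 hold, with known upper bounds $\Lambda$, $\gamma$ and $\kappa$. Suppose that we are given a point $x^\circ$ fixed by $\mathcal P$, and numbers $\beta\ge1$ and $0<r\le R$, such that*

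$$U(x)\le\beta\ \text{ for }|x-x^\circ|\le r,\qquad\int|x-x^\circ|^2\pi(x)\,dx\le R^2 .$$

*For $\varepsilon\in(0,1)$, one can compute $\hat Z$ with $\mathbb P(|\hat Z/Z-1|\le\varepsilon)\ge3/4$ using*

$$\Lambda\operatorname{poly}\big(d,\gamma,\kappa,\beta,\log(R/r),1/\varepsilon\big)$$

*evaluations of $\tilde\pi$ and iterations of Algorithm 1.*

In the standard case, $x^\circ$ is a point at which all components coincide. The estimator contains no sum over permutations.

Theorem 3.5 also handles an unknown number of components $k\le k_{\max}$, provided that each model satisfies its assumptions. Estimate each evidence, taking medians of repeated runs to reduce the failure probability to $\varepsilon/k_{\max}$. Draw $k$ from the resulting posterior probabilities and run Algorithm 1 in that model. The law of $k$ and one walker is then within $O(\varepsilon)$ of the trans-dimensional posterior.

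## 4. Conclusion

For nearly separable log-concave seeds with clusters of bounded size, label switching costs only a polynomial factor. This holds for sampling, for ergodic averages and, under the additional condition of Theorem 3.5, for the evidence. The sampler never needs a labeling of a whole point. It only needs to guess the labels of one cluster from time to time.

These results concern Algorithm 1 and give no rate for AMOR. They do not recover the seed, which $\pi$ need not determine. Posteriors with genuine secondary modes generally violate Assumption 1 for moderate $\gamma$, and Assumption 2 forces the support of the seed to be a product over clusters. When all components are strongly dependent, either $\kappa$ is large or one must take a single cluster, for which $\Lambda=k\cdot k!$. Finally, the polynomials have high degree and should not be read as practical run lengths.

## Appendix: Proofs

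### A.1. Preliminary results

We use two known facts about a log-concave probability measure $\nu$ with a density on $\mathbb R^d$.

**(F1)** (Kannan, Lovász and Simonovits [15]; Bobkov [5].) For every $x_0$ and every Lipschitz function $\psi$,

$$\inf_{b\in\mathbb R}\int|\psi-b|\,d\nu\le C\Big(\int|x-x_0|^2d\nu\Big)^{1/2}\int|\nabla\psi|\,d\nu .$$

**(F2)** (Lovász and Simonovits [20]; Guédon [12].) Let $O$ be a Euclidean ball, and let $O_\rho$ be its dilation about its center by a factor $\rho\ge1$. Then

$$1-\nu(O_\rho)\le(1-\nu(O))^{(\rho+1)/2}\le e^{-\rho\nu(O)/2}.$$

Until the end of Section A.5, fix $A\ge d$ and put

$$f_0=ae^{-U},\qquad\Omega=\{U\le A\},\qquad\Omega'=\{U\le2A\},\qquad\tau=\frac1{12\kappa Ad}.$$

The convex set $\Omega$ has positive volume. Indeed, some sublevel set of $U$ has positive volume, and contracting it toward a point where $U<A$ brings it inside $\Omega$. Define

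$$S_{B,y,t}(u)=u+tE_B(y-u).$$

This affine map has determinant $(1-t)^{|B|}$.

**Lemma A.1.**

1. *$f(\Omega^c)\le\gamma2^de^{-A/2}$.*
2. *Let $B\in\mathcal B$, $y\in\Omega$, $0\le t\le\tau$ and $S=S_{B,y,t}$. For $u\in\Omega'$,*

$$U(Su)\le U(u)+\frac1{3d},\qquad f_0(u)\le e^{1/(2d)}(1-t)^{|B|}f_0(Su). \tag{A.1}$$

*In particular,*

$$f(u)\le2\gamma(1-t)^{|B|}f(Su). \tag{A.2}$$

*Proof.* (1) Convexity gives $e^{-U((x+x_0)/2)}\ge e^{-U(x)/2}e^{-U(x_0)/2}$. Integrate in $x$ and let $U(x_0)\to0$ to get $\int e^{-U/2}\le2^d\int e^{-U}$. Since $\int f_0\le1$,

$$f(\Omega^c)\le\gamma ae^{-A/2}\int e^{-U/2}\le\gamma2^de^{-A/2}.$$

(2) We have $Su=(1-t)u+t(u+E_B(y-u))$. Convexity and Assumption 2 give $U(Su)\le U(u)+4\kappa A\tau=U(u)+1/(3d)$. Moreover $(1-t)^{|B|}\ge e^{-2\tau d}\ge e^{-1/(6d)}$. This proves (A.1), and (A.2) follows from $f_0\le f\le\gamma f_0$. ∎

### A.2. Proof of Proposition 3.1

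(1) Fix $i,j,P,B$. The map $(x,z)\mapsto(\tilde x,1/z)$ is an involution with absolute Jacobian $z^{|B|-2}$, and $\zeta(1/z)=z\zeta(z)$. Step (c) is therefore the Metropolis–Hastings rule for this involution. Reversibility and formula (3.3) follow. The spectrum is nonnegative because the chain holds with probability at least $1/2$.

(2) Let $Q=(Q_1,\dots,Q_N)\in\mathcal P^N$. If $\tilde x$ is proposed from $x$ with the variables $(i,j,P,B,z)$, then $Q\tilde x$ is proposed from $Qx$ with the variables $(i,j,Q_iPQ_j^{-1},Q_iB,z)$. These two tuples have the same law, and the acceptance probabilities agree.

(3) The density $\Pi$ is the average of $F\circ Q$ over $Q\in\mathcal P^N$. An invariant $G$ thus has the same law under $\Pi$ and $F$. The minimum of two averages is at least the average of the minima, so $\mathcal E_\Pi(G)$ is at least the average of $\mathcal E_{F\circ Q}(G)$. By the substitution in (2), each of these terms equals $\mathcal E_F(G)$. ∎

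### A.3. Moving one walker

A *frame* is a family $\mathbf y=(y_{B,m})$ of points of $\Omega$, indexed by $B\in\mathcal B$ and $0\le m\le|B|$, such that the $d$ vectors

$$e_{B,m}=E_B(y_{B,m}-y_{B,0}),\qquad B\in\mathcal B,\ 1\le m\le|B|,$$

form a basis of $\mathbb R^d$. A frame has $d+|\mathcal B|\le2d$ entries. The *frame coordinates* of $u$ are the coordinates of $u-\sum_BE_By_{B,0}$ in this basis. We write $|u|_{\mathbf y}$ for their Euclidean norm. For a bounded measurable $g$ on $\mathbb R^d$, let

$$\delta_{\mathbf y}(g)=\sum_{B,m}\frac1\tau\int_0^\tau\!\!\int_{\Omega'}\big|g(S_{B,y_{B,m},t}u)-g(u)\big|f(u)\,du\,dt .$$

**Lemma A.2.** *Let $W\subset\Omega$ be convex with positive volume, and put $R_W^2=\int_W|u|_{\mathbf y}^2f_0\big/\int_Wf_0$. Then*

$$\inf_b\int_W|g-b|\,f\le C\gamma(1+R_W)\,\frac d\tau\,\delta_{\mathbf y}(g).$$

*Proof.* We smooth $g$ by composing small moves toward the points of the frame. For a real vector $s=(s_{B,m})$, put

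$$\Phi_s(u)=u+\sum_{B,m}s_{B,m}E_B(y_{B,m}-u).$$

Suppose that all $s_{B,m}$ lie in $[0,\tau/2]$. Then $\Phi_s$ is the composition of the maps $S_{B,y_{B,m},t_{B,m}}$, applied in increasing order of $m$ within each cluster, where

$$t_{B,m}=\frac{s_{B,m}}{1-\sum_{m'>m}s_{B,m'}}\in[0,\tau].$$

This follows from the identity $\prod_{m'\ge m}(1-t_{B,m'})=1-\sum_{m'\ge m}s_{B,m'}$.

Call a law for $s$ *admissible* if its coordinates are independent, lie in $[0,\tau/2]$, and have densities at most $4/\tau$. Given the other coordinates, $t_{B,m}$ is $s_{B,m}$ times a factor of at least one. Its density is therefore also at most $4/\tau$.

Start from $u\in\Omega$ and apply the at most $2d$ maps in turn. By (A.1), every intermediate point $v$ satisfies $U(v)\le A+2/3\le2A$. Also by (A.1), the change of variables from $u$ to $v$ satisfies $f_0(u)\,du\le e\,f(v)\,dv$. Telescoping along the composition gives, for every admissible law,

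$$\int_\Omega\mathbb E\,|g(\Phi_su)-g(u)|\,f_0(u)\,du\le4e\,\delta_{\mathbf y}(g). \tag{A.3}$$

Let $\phi$ be the product of symmetric triangular densities on $[0,\tau/2]$. It is admissible, and each $|\partial_{B,m}\phi|$ is $8/\tau$ times an admissible density. Define

$$\psi(u)=\int g(\Phi_su)\,\phi(s)\,ds .$$

Fix $B$ and $m\ge1$. Write $s_B=\sum_{m'}s_{B,m'}$, and let $\xi$ be the vector with entry $1$ at $(B,m)$, entry $-1$ at $(B,0)$, and zeros elsewhere. For real $\eta$,

$$\Phi_s(u+\eta e_{B,m})=\Phi_{s+\eta(1-s_B)\xi}(u).$$

The shear $s\mapsto s+\eta(1-s_B)\xi$ preserves both $s_B$ and Lebesgue measure. Hence

$$\psi(u+\eta e_{B,m})-\psi(u)=\int\big(g(\Phi_su)-g(u)\big)\big[\phi(s-\eta(1-s_B)\xi)-\phi(s)\big]\,ds ,$$

where $g(u)$ could be subtracted because the bracket integrates to zero. The function $\phi$ is Lipschitz with compact support. It follows that $\psi$ is Lipschitz and that

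$$|\partial_{e_{B,m}}\psi(u)|\le\int|g(\Phi_su)-g(u)|\,\big(|\partial_{B,m}\phi|+|\partial_{B,0}\phi|\big)\,ds .$$

With the gradient taken in frame coordinates, (A.3) now yields

$$\int_\Omega|\psi-g|\,f_0\le C\delta_{\mathbf y}(g),\qquad\int_\Omega|\nabla\psi|\,f_0\le C\,\frac d\tau\,\delta_{\mathbf y}(g).$$

Apply (F1) in frame coordinates to $\psi$ and the normalization of $f_0\mathbf 1_W$. The bound $f\le\gamma f_0$ completes the proof. ∎

### A.4. Moving the ensemble

Let $S^{ij}_{B,t}x$ be the ensemble obtained from $x$ by replacing $x^i$ with $S_{B,x^j,t}(x^i)$. For $q\in\{1,2\}$, put

$$D_q(G)=\sum_{i\ne j}\sum_{B\in\mathcal B}\frac1\tau\int_0^\tau\!\!\int_{\{x^i\in\Omega',\,x^j\in\Omega\}}\big|G(S^{ij}_{B,t}x)-G(x)\big|^qF(x)\,dx\,dt .$$

**Lemma A.3.** *If $N\ge4d+2$, then every bounded measurable $G$ satisfies*

$$\inf_b\int_{\Omega^N}|G-b|\,F\le C\,\frac{\gamma^2d^{5/2}}\tau\,D_1(G).$$

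*Proof.* Let $\nu$ and $\nu_0$ be the normalizations of $f\mathbf 1_\Omega$ and $f_0\mathbf 1_\Omega$. In this proof, $\mathbb E$ and $\mathbb P$ refer to $\nu^{\otimes N}$. Set

$$n=2d+1,\qquad\rho=8\gamma n,\qquad L=C\gamma^2d^{5/2}/\tau,\qquad\bar D=D_1(G)/f(\Omega)^N,$$

where the constant in $L$ is large enough for the two uses of Lemma A.2 below.

Let $G^i$ denote $G$ as a function of $x^i$ alone. Suppose that, for each $i$ in some set of indices, $\mathbf y^i$ is a frame selected from the other walkers without reference to $x^i$. Within one cluster, the entries of a frame are distinct walkers. The definition of $D_1$ therefore gives

$$\sum_i\mathbb E\,\delta_{\mathbf y^i}(G^i)/f(\Omega)\le\bar D. \tag{A.4}$$

*Step 1: frames of maximal volume.* Let $J$ be a set of at least $d+1$ indices. For each $B\in\mathcal B$, choose the $|B|+1$ walkers indexed by $J$ whose projections under $E_B$ span a simplex of largest volume. Break ties by a fixed order on sets of indices, and list the chosen walkers by increasing index. Almost surely this defines a frame $\mathbf y(J)$. It is an affine form of the barycentric spanners of [2].

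For a frame $\mathbf y$ and $r\ge1$, write

$$W_r(\mathbf y)=\{u\in\Omega:|u|_{\mathbf y}\le r\sqrt d\}.$$

By Cramer's rule and maximality, the frame coordinates of every walker in $J$ lie in $[-1,1]$. All these walkers thus belong to $W_1(\mathbf y(J))$.

Let $I=\{1,\dots,n\}$. The frame $\mathbf y(I)$ uses at most $2d$ walkers. Hence, almost surely, there is $i\in I$ such that

$$\mathbf y(I)=\mathbf y(I\setminus\{i\})\quad\text{and}\quad x^i\in W_1(\mathbf y(I\setminus\{i\})). \tag{A.5}$$

Call a frame *narrow* if $\nu_0(W_1)\le1/(4\gamma n)$, and *wide* otherwise. Let $\mathcal W_I$ be the event that $\mathbf y(I)$ is wide. Since $\nu\le\gamma\nu_0$, a union bound in (A.5) gives $\mathbb P(\mathcal W_I^c)\le1/4$.

*Step 2: narrow frames.* Let $\mathbf y$ be narrow with $\nu_0(W_1)>0$. Then $\rho\nu_0(W_1)/2\le1$. By (F2), $\nu_0(W_\rho)\ge\rho\nu_0(W_1)/4$, so that

$$\frac{\nu(W_1)}{\nu(W_\rho)}\le\gamma\,\frac{\nu_0(W_1)}{\nu_0(W_\rho)}\le\frac1{2n}.$$

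For a bounded $g$ and constants $b,b'$, we have $\nu(W_\rho)|b-b'|\le\int_{W_\rho}|g-b'|\,d\nu+\int|g-b|\,d\nu$. Therefore

$$\int_{W_1}|g-b|\,d\nu\le2\int_{W_\rho}|g-b'|\,d\nu+\frac1{2n}\int|g-b|\,d\nu .$$

Minimize over $b'$ using Lemma A.2, with $R_{W_\rho}\le\rho\sqrt d$. This gives

$$\int_{W_1}|g-b|\,d\nu\le\frac{2L\,\delta_{\mathbf y}(g)}{f(\Omega)}+\frac1{2n}\int|g-b|\,d\nu .$$

The last inequality is trivial if $\nu_0(W_1)=0$.

Apply it to $g=G^i$ and $\mathbf y=\mathbf y(I\setminus\{i\})$ whenever this frame is narrow. Integrate over the other walkers and sum over $i\in I$. By (A.4) and (A.5),

$$\mathbb E\big[|G-b|\mathbf 1_{\mathcal W_I^c}\big]\le2L\bar D+\tfrac12\,\mathbb E|G-b| .$$

Consequently, for every $b$,

$$\mathbb E|G-b|\le4L\bar D+2\,\mathbb E\big[|G-b|\mathbf 1_{\mathcal W_I}\big]. \tag{A.6}$$

*Step 3: wide frames.* If $\mathbf y$ is wide, (F2) gives $\nu_0(|u|_{\mathbf y}>r\sqrt d)\le e^{-r/(8\gamma n)}$ for all $r\ge1$. Hence $R_\Omega\le C\gamma d^{3/2}$. Lemma A.2 with $W=\Omega$ then gives

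$$\int|g-\nu(g)|\,d\nu\le2L\,\delta_{\mathbf y}(g)/f(\Omega).$$

Let $G_I$ be the conditional expectation of $G$ given the walkers in $I$, and let $\mathbb E_i$ integrate out walker $i$ only. Integrate out the walkers outside $I$ one at a time. Jensen's inequality and (A.4) give

$$\mathbb E\big[|G-G_I|\mathbf 1_{\mathcal W_I}\big]\le\sum_{i\notin I}\mathbb E\big[|G-\mathbb E_iG|\mathbf 1_{\mathcal W_I}\big]\le2L\bar D .$$

The same bound holds for $I'=\{n+1,\dots,2n\}$, which is available because $N\ge2n$. Thus

$$\mathbb E\big[|G_I-G_{I'}|\mathbf 1_{\mathcal W_I}\mathbf 1_{\mathcal W_{I'}}\big]\le4L\bar D .$$

The two groups of walkers are independent, and $\mathbb P(\mathcal W_{I'})\ge1/2$. So some value $b$ of $G_{I'}$ satisfies $\mathbb E[|G_I-b|\mathbf 1_{\mathcal W_I}]\le8L\bar D$. For this $b$, (A.6) gives $\mathbb E|G-b|\le24L\bar D$. Multiplying by $f(\Omega)^N$ proves the lemma. ∎

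### A.5. Proof of Theorem 3.2

Let $b$ be a median of $G$ under $\nu^{\otimes N}$. Put $G_*=(G-b)|G-b|$ and $v=\int(G-b)^2F$. The function $G_*$ has median zero, so the infimum in Lemma A.3 for $G_*$ is attained at zero. Therefore

$$\int_{\Omega^N}(G-b)^2F\le C\gamma^2d^{5/2}\tau^{-1}D_1(G_*).$$

For any two ensembles $x$ and $x'$,

$$|G_*(x')-G_*(x)|\le|G(x')-G(x)|\,\big(|G(x')-b|+|G(x)-b|\big).$$

By (A.2) and a change of variables in $x^i$,

$$\int_{\{x^i\in\Omega',\,x^j\in\Omega\}}\big(G(S^{ij}_{B,t}x)-b\big)^2F(x)\,dx\le2\gamma v .$$

The sum defining $D_1$ has at most $N^2d$ terms. The Cauchy–Schwarz inequality thus gives $D_1(G_*)\le(6\gamma N^2d\,v\,D_2(G))^{1/2}$. It follows that

$$v\le\frac v2+C\gamma^5d^6N^2\tau^{-2}D_2(G)+Nf(\Omega^c)(\operatorname{osc}G)^2 . \tag{A.7}$$

We next compare $D_2$ with $\mathcal E_F$. In (3.3), keep only the contribution of

$$B\in\mathcal B,\qquad P\in\mathcal P_B,\qquad z\in[1-\tau,1],\qquad x^i\in\Omega',\qquad x^j\in\Omega .$$

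There $\tilde x=S^{ij}_{B,1-z}x$ and $\zeta(z)\ge2^{-1/2}$. By (A.2), the minimum in (3.3) is at least $F(x)/(2\gamma)$. Each cluster is drawn together with such a $P$ with probability at least $1/\Lambda$. Hence

$$\mathcal E_F(G)\ge\frac{\tau}{12\gamma\Lambda N^2}\,D_2(G).$$

Insert this bound and Lemma A.1(1) into (A.7), and recall that $\tau^{-1}=12\kappa Ad$. Since $\operatorname{Var}_FG\le v$, Proposition 3.1(3) gives the theorem. ∎

### A.6. Proof of Theorem 3.3

Let $G$ be bounded and invariant, and put $v_t=\operatorname{Var}_\Pi(K^tG)$. Each $K^tG$ is invariant and has oscillation at most $\operatorname{osc}G$. The spectrum of $K$ lies in $[0,1]$, so $v_{t+1}\le v_t-\mathcal E_\Pi(K^tG)$. Theorem 3.2 and induction give, for every $A\ge d$,

$$v_t\le(\operatorname{osc}G)^2\Big(\gamma N2^{d+1}e^{-A/2}+e^{-t/(C\Gamma A^3)}\Big). \tag{A.8}$$

By Proposition 3.1(2), step 2 of the algorithm can be performed before step 1 without changing the law of the output. The initial density $G$ with respect to $\Pi$ is then invariant, with values in $[0,M]$. By reversibility, the output has density $K^TG$.

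Put $\ell=d+\log(\gamma NM/\varepsilon)$ and $A=4\ell$. For $T\ge C\Gamma\ell^4$, (A.8) gives $v_T\le2\varepsilon^2$. The total variation distance is at most $\sqrt{v_T}/2\le\varepsilon$. ∎

### A.7. Proof of Theorem 3.4

Take $G(x)=N^{-1}\sum_i\varphi(x^i)$ and $\ell_0=d+\log(\gamma N)$. Use (A.8) with $A=4\ell_0+(t/\Gamma)^{1/4}$ to obtain

$$v_t\le(\operatorname{osc}\varphi)^2\Big(2e^{-(t/\Gamma)^{1/4}/C}+e^{-t/(C\Gamma\ell_0^3)}\Big).$$

Hence $\sum_tv_t\le C\Gamma\ell_0^3(\operatorname{osc}\varphi)^2$. The stationary autocovariances $c_t$ of $G$ are nonnegative and nonincreasing, and $c_{2t}=v_t$. Thus

$$\sigma^2:=c_0+2\sum_{t\ge1}c_t\le4\sum_{t\ge0}v_t .$$

By Proposition 3.1, the $\mathcal P^N$-orbit of $X_t$ is a reversible Markov chain, and it is ergodic by (A.8). The Kipnis–Varadhan theorem [17] states that a square-integrable function of a stationary ergodic reversible chain satisfies the central limit theorem with variance $\sigma^2$ whenever $\sigma^2$ is finite. This proves the claim at stationarity.

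For the given initial law, the law of the orbit at time $t_0$ tends to the stationary law in total variation as $t_0\to\infty$, by Theorem 3.3. Discarding the first $t_0$ terms does not affect the limit, and the claim follows. ∎

### A.8. Proof of Theorem 3.5

We use Gaussian cooling [8]. The Gaussian is centered at $x^\circ$, so that every intermediate target keeps the form (1.1). Translate $x^\circ$ to the origin. For $\lambda\ge0$, put

$$Z(\lambda)=\int\tilde\pi(x)e^{-\lambda|x|^2}dx,\qquad\pi_\lambda=\tilde\pi e^{-\lambda|\cdot|^2}/Z(\lambda),$$

and let $\lambda_0=d\beta^2/r^2$.

*Sampling from $\pi_\lambda$ for $\lambda\le\lambda_0$.* This target satisfies Assumption 1 with the same $\gamma$. Its potential is $U+\lambda|\cdot|^2$ minus a constant in $[0,\beta]$. Since $|x+E_B(y-x)|^2\le|x|^2+|y|^2$, it satisfies Assumption 2 with the same partition and the constant $3\beta\kappa$.

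The second moment of $\pi_\lambda$ is nonincreasing in $\lambda$, so $\pi_\lambda$ gives mass at least $1/2$ to the centered ball of radius $2R$. On the centered ball of radius $\lambda_0^{-1/2}\le r$, we have $\pi_\lambda\ge\gamma^{-1}e^{-\beta-1}\|\pi_\lambda\|_\infty$. Theorem 3.3 and (3.4), with $N=4d+2$, therefore provide samples from $\pi_\lambda$ at a cost of the stated form.

*Estimating $Z(\lambda_0)$.* Convexity gives $U(x)\ge U(0)-\beta|x|/r$ for all $x$, and $U(x)\le U(0)+\beta|x|/r$ for $|x|\le r$. Let $\xi\sim\mathcal N(0,I_d/(2\lambda_0))$ and $\chi=\beta|\xi|/r$. Then $\mathbb E\chi^2=1/2$ and $\mathbb Ee^{2\chi}\le C$. It follows that

$$\mathbb E\,\pi(\xi)\ge\frac{ae^{-U(0)}}{2e},\qquad\mathbb E\,\pi(\xi)^2\le C\gamma^2\big(ae^{-U(0)}\big)^2 .$$

So $\tilde\pi(\xi)\int e^{-\lambda_0|x|^2}dx$ is an unbiased estimator of $Z(\lambda_0)$ with relative variance at most $C\gamma^2$.

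*Estimating the ratios.* Let $\eta=1/(2(d+\beta))$. Set $\lambda_{q+1}=(1-\eta)\lambda_q$ as long as $\lambda_q>R^{-2}$, and end the sequence with the value $0$. There are $q_*\le C(d+\beta)\log(2d\beta R/r)$ steps.

For $s=(1-\eta)^{1/2}$, convexity gives $U(sx)\le U(x)+(1-s)\beta$. Substituting $sx$ for $x$ in $Z(\lambda)$, we find

$$Z(\lambda)\ge\gamma^{-1}s^de^{-(1-s)\beta}Z(s^2\lambda)\ge\frac{Z((1-\eta)\lambda)}{e\gamma}.$$

At the last step, Jensen's inequality gives $Z(\lambda_q)\ge Z/e$. Thus, for every $q$ and $X\sim\pi_{\lambda_{q+1}}$, the variable $\exp(-(\lambda_q-\lambda_{q+1})|X|^2)$ lies in $[0,1]$ and has mean $Z(\lambda_q)/Z(\lambda_{q+1})\ge1/(e\gamma)$. Its relative variance is at most $e\gamma$.

*Conclusion.* Estimate $Z(\lambda_0)$ and each ratio by an average of $m=\lceil C\gamma^2q_*/\varepsilon^2\rceil$ independent samples. Let $\hat Z$ be the first estimate divided by the product of the others. With exact samples, this product has relative variance at most $(1+e\gamma/m)^{q_*}-1$. By Chebyshev's inequality, with probability at least $7/8$ the numerator and the denominator both have relative error at most $\varepsilon/3$. In that case $|\hat Z/Z-1|\le\varepsilon$. Generating each sample by an independent run of Algorithm 1, with accuracy $1/(8mq_*)$, adds at most $1/8$ to the failure probability. ∎

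### A.9. Proof of Proposition 2.1

(1) Use the coordinates $u=(x_1-x_2)/\sqrt2$ and $v=(x_1+x_2)/\sqrt2$. The swap $P$ becomes $u\mapsto-u$. The density $\pi$ is even in each coordinate, and both marginals are $\mathcal N(0,(1+s^2)/2)$. Hence

$$\mu^\star=(\mathbb E|u|,0),\qquad\Sigma^\star=\operatorname{diag}(\operatorname{Var}|u|,\operatorname{Var}v).$$

The three nonzero entries are bounded above and below uniformly in $s$.

The polynomial $L_\theta\circ P-L_\theta$ has degree at most two and is odd in $u$. It therefore equals $u(a_\theta+b_\theta v)$, with coefficients that are smooth in $\theta$. At $\theta^\star$ we have $a_{\theta^\star}=4\,\mathbb E|u|/\operatorname{Var}|u|$ and $b_{\theta^\star}=0$. In particular $V_{\theta^\star}=\{u\ge0\}$.

For $\theta$ near $\theta^\star$, the set $V_\theta$ can differ from this half-plane only where $|v|\ge1/(C\|\theta-\theta^\star\|)$. By the Gaussian tail bound, the mean and covariance of $\pi_\theta$ differ from $\theta^\star$ by at most $C\exp(-1/(C\|\theta-\theta^\star\|^2))$. Substituting in the definition of $h$ proves the claim.

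(2) Both proposal densities are bounded by $C/c$, and both targets are bounded by $2\pi$. For either kernel, the stationary probability of moving is therefore at most

$$\frac Cc\iint\min\{\pi(x),\pi(y)\}\,dx\,dy\le\frac Cc\Big(\int\sqrt{\pi(x)}\,dx\Big)^2\le\frac{Cs}c .$$

Testing the spectral gap on the indicator of a set of probability $1/2$ completes the proof. ∎
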